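# Sharp Thresholds for Maximum Likelihood Estimation, MAP Estimation, and Sampling in Two-Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often words must repeat before learning a two-topic model becomes intractable. Suppose documents have at most $m$ words, each word occurs at most $\Delta$ times, and the Dirichlet priors have parameters $\alpha$ and $\beta$. Posterior sampling takes polynomial time if $(m-1)(\Delta-1)<(2\alpha+1)(2\beta+1)$, and is NP-hard if the inequality is reversed. We also give complete dichotomies for maximum-likelihood (ML) and maximum-a-posteriori (MAP) estimation. As $\Delta$ grows, ML estimation becomes hard first and sampling last.

**Keywords:** Hardness, topic models, sampling, computational thresholds

## 1. Introduction

A probabilistic model can be fit by maximizing the likelihood, by maximizing the posterior, or by sampling the posterior. Tosh and Dasgupta (2019) showed that, under mild conditions, the two Bayesian tasks are at least as hard as the first. Their reductions copy the data polynomially many times, until the likelihood overwhelms the prior. In the resulting hard instances of topic modeling, every word occurs polynomially often.

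This suggests a question: how much repetition is needed? If the number of occurrences of each word is limited, do the three tasks still become hard together?

In this work, we answer the question for two topics, the case in which the earlier hardness results were proved. A constant amount of repetition makes each task hard. The constants differ, however, and they order the tasks in the direction opposite to the reductions.

### 1.1. Overview of results

An *$(m,\Delta)$-corpus* is one in which each document has at most $m$ words and each word occurs at most $\Delta$ times in total. Topic proportions have a Dirichlet($\alpha$) prior, and topics have a Dirichlet($\beta$) prior.

**Theorem 1** *Fix rationals $\alpha,\beta>0$ and integers $m,\Delta\ge1$, and consider two-topic models of $(m,\Delta)$-corpora.*

*(a) ML estimation takes polynomial time if $(m-1)(\Delta-1)\le1$. Otherwise it is NP-hard.*

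*(b) For $\beta\ge1$, MAP estimation takes polynomial time if $(m-1)(\Delta-1)\le1$ or*
$$(m-1)\Delta\le(2\alpha+1)(2\beta-2).$$
*Otherwise it is NP-hard.*

*(c) Approximate posterior sampling takes polynomial time if*
$$(m-1)(\Delta-1)<(2\alpha+1)(2\beta+1).$$
*If the left side exceeds the right, there is no polynomial-time sampler unless NP = RP.*

For $\beta<1$ the prior density is unbounded and MAP estimation is ill-posed. The one case we do not resolve is equality in (c).

For example, take three-word documents, $\alpha=1$ and $\beta=2$.

| | $\Delta=1$ | $\Delta=2,3$ | $4\le\Delta\le8$ | $\Delta\ge9$ |
|---|---|---|---|---|
| ML | easy | hard | hard | hard |
| MAP | easy | easy | hard | hard |
| Sampling | easy | easy | easy | hard |

Section 3 proves (a) and (b). Sections 4 and 5 prove the two halves of (c).

### 1.2. Methodology

The posterior over topic assignments is a product of two factors. The first encourages agreement within each document and among occurrences of each word. We show that it can be sampled efficiently for all parameters. The second, which arises because each topic must sum to one, penalizes unequal use of the two topics.

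Below the threshold, the first factor is nearly balanced by itself, so rejection sampling handles the second. Above it, we build pieces of a corpus that each favor one of the topics. The penalty forces half of the pieces to choose each topic, and a posterior sample reveals a minimum bisection. Estimation is similar, but a maximizer starts to favor a topic sooner than a sample does.

### 1.3. Related work, including connection with statistical physics

Arora et al. (2012) proved that two-topic ML estimation is NP-hard, by a reduction from minimum bisection, and Tosh and Dasgupta (2019) extended this to MAP estimation and sampling. Both need word frequencies that grow with the input. Sontag and Roy (2011) treat inference when the topics are known, and Jonasson (2017) proves rapid mixing for a corpus with two documents and two distinct words. Ma et al. (2019) and Talwar (2019) separate sampling from optimization using objective functions constructed for that purpose. Here the separation occurs in a standard model with its standard priors.

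The closest work technically is that of Carlson et al. (2022), who found the computational threshold of the Ising model at fixed magnetization. We follow their plan: rejection sampling on one side, and on the other a reduction from bisection using random gadgets in the style of Sly (2010). Our interactions are Pólya urns rather than Ising couplings, so both sides need their own analysis.

Our sampler adapts the even-subgraph approach of Jerrum and Sinclair (1993), using winding (McQuillan, 2013; Huang et al., 2016) and a version of the coupling of Grimmett and Janson (2009). Bounding correlations by walks goes back to Fisher (1967). In the gadget analysis, a theorem of Ruozzi (2012) and a monotonicity idea of Koehler (2019) take the place of a second-moment calculation.

## 2. Preliminaries and definitions

Throughout, $A=2\alpha+1$ and $B=2\beta+1$. Positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on $\alpha,\beta,m,\Delta$. We write $(x)_k$ for the rising factorial.

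### 2.1. Topic modeling

A topic matrix $\Psi=(\Psi^+,\Psi^-)$ consists of two distributions over a vocabulary of $V$ words. A corpus $X$ has likelihood
$$p(X\mid\Psi)=\prod_d\mathbb E_{\theta\sim\mathrm{Beta}(\alpha,\alpha)}\prod_{w\in d}\big(\theta\Psi^+_w+(1-\theta)\Psi^-_w\big),$$
where words are counted with multiplicity. Under the prior density $q_0$, the two topics are independent symmetric Dirichlet($\beta$) vectors. We adopt the problem formulations of Tosh and Dasgupta (2019).

> MAP ESTIMATION
> *Input*: A corpus $X$ with its vocabulary, and $b$ in unary.
> *Output*: A matrix $\Psi$ that maximizes $\log p(X\mid\Psi)+\log q_0(\Psi)$ to within $1/b$.

ML ESTIMATION is the case $\beta=1$.

> APPROXIMATE POSTERIOR SAMPLING
> *Input*: A corpus $X$ with its vocabulary, and $b$ in unary.
> *Output*: A random $\Psi$ whose law is within Wasserstein distance $1/b$ of the posterior, with respect to the max-norm.

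We use $\mathcal W_1$. Any other fixed order gives an equivalent problem, since the parameter space is bounded.

Our reductions start from MINIMUM BISECTION, which is NP-hard (Garey et al., 1976). The input is a graph $H$ on an even number $n$ of vertices, which we may assume is large. The goal is to minimize the number $\mathrm{cut}(y)$ of edges $ij$ with $y_i\ne y_j$, over vectors $y\in\{\pm1\}^n$ that are *balanced*, meaning $\sum y_i=0$. Call the minimum $\mathrm{cut}^*$.

### 2.2. Symmetric beta variables

Let $S=2\theta-1$, where $\theta\sim\mathrm{Beta}(\gamma,\gamma)$. The moments $a_j=\mathbb ES^j$ vanish for odd $j$ and satisfy
$$a_{j+1}=\frac{j}{2\gamma+j}\,a_{j-1}.\tag{1}$$
Define
$$Q_{\gamma,k}(h)=\mathbb E(1+hS)^k,\qquad F_{\gamma,k}(h)=\frac{\mathbb E\,S(1+hS)^{k-1}}{\mathbb E(1+hS)^{k-1}}.$$
Then $Q$ is even, $F$ is odd, and $(\log Q)'=kF/(1+hF)$. The subscripts $D$ and $W$ will abbreviate $(\alpha,m)$ and $(\beta,\Delta)$. Proofs of all lemmas appear in the appendices.

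**Lemma 1** *Let $k\ge2$. Then $F'>0$ on $(-1,1)$ and $0<F<1$ on $(0,1]$. The ratio $F(h)/h$ tends to $(k-1)/(2\gamma+1)$ as $h\to0$. It is constant if $k=2$, and has negative derivative on $(0,1]$ if $k\ge3$.*

### 2.3. The posterior over assignments

View the corpus as a bipartite multigraph on documents and words. Its $N$ edges are the word occurrences, or *tokens*. Let $z_e=\pm1$ be the topic of token $e$, let $M=\sum_ez_e$, and let $N_v^\pm$ count the tokens of each sign at vertex $v$.

Give each vertex an independent variable $S_v$ as above, with parameter $\gamma_v=\alpha$ for documents and $\gamma_v=\beta$ for words. Put
$$f_v(z)=\mathbb E\prod_{e\ni v}(1+S_vz_e),\qquad\mu(z)\propto\prod_vf_v(z).$$
Note that $2^{-\deg v}f_v$ is a probability law: given $S_v$, the signs are independent with mean $S_v$.

**Lemma 2** *The posterior of $z$ is proportional to $\mu(z)g(M)$, where*
$$g(M)=\frac{\Gamma(V\beta+N/2)^2}{\Gamma\big(V\beta+\frac{N+M}2\big)\,\Gamma\big(V\beta+\frac{N-M}2\big)}\quad\text{satisfies}\quad e^{-CM^2/V}\le g(M)\le e^{-cM^2/V}.$$
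*Given $z$, the topics $\Psi^\pm$ are independent Dirichlet vectors with parameters $(\beta+N_w^\pm)_w$.*

## 3. The thresholds for ML and MAP estimation

Let $\beta\ge1$, and write $\Psi^\pm_w=r_w(1\pm s_w)$. The constraints are that $r$ is a distribution, $s\in[-1,1]^V$, and $\sum r_ws_w=0$. Up to a constant, the objective is
$$\sum_w(\deg w+2\beta-2)\log r_w+(\beta-1)\sum_w\log(1-s_w^2)+\sum_d\log\mathbb E\prod_{w\in d}(1+S_ds_w),\tag{2}$$
where terms with coefficient zero are omitted.

### 3.1. The easy cases

**Lemma 3** *If $(m-1)\Delta\le2A(\beta-1)$, then (2) is maximized by $s=0$ and $r_w\propto\deg w+2\beta-2$. If $(m-1)(\Delta-1)\le1$, then (2) can be maximized to within $1/b$ in polynomial time.*

### 3.2. The reduction

Now assume that neither condition holds. When all documents have length $m$ and all words have frequency $\Delta$, the last two terms of (2) can be grouped by document. For $s\in[-1,1]^m$, and with $S$ of parameter $\alpha$, define the *energy*
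$$\mathcal E(s)=\text{const}-\log\mathbb E\prod_{i=1}^m(1+Ss_i)-\frac{\beta-1}\Delta\sum_{i=1}^m\log(1-s_i^2),$$
where the constant makes the minimum zero. Maximizing (2) then amounts to minimizing
$$\mathrm{Loss}(\Psi)=(\Delta+2\beta-2)\sum_w\log\frac1{Vr_w}+\sum_d\mathcal E\big((s_w)_{w\in d}\big).\tag{3}$$
Both sums are nonnegative.

**Lemma 4** *There are constants $s^*\in(0,1]$, $\nu\in\{1,2\}$ and $\eta\in(0,s^*)$ with the following property. Let $\delta(s)$ be the $\ell_\infty$ distance from $s$ to $\{s^*\mathbf 1,-s^*\mathbf 1\}$. Then $\mathcal E\ge c\delta^\nu$ everywhere, and $\mathcal E\le C\delta^\nu$ when $\delta\le\eta$. Moreover, $\mathcal E$ is even and is finite on $\{\pm s^*\}^m$.*

Start with $\Delta$ documents that each contain the same $m$ words. A spanning tree of this complete bipartite graph omits $(m-1)(\Delta-1)\ge2$ tokens. Fix two of these, $e_1$ and $e_2$.

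A *torus* has one copy of this graph, called a *cell*, at each point of $\mathbb Z_L^2$. For $k=1,2$, token $e_k$ of each cell is redirected to the corresponding word of the next cell in direction $k$.

Given $H$, set $R=n^5$ and $L=n^{13}$, and take one torus for each vertex. For the edges $ij$ of $H$, choose points $x_{ij}\in\mathbb Z_L^2$ at pairwise $\ell_\infty$ distance greater than $2R+4$. At $x_{ij}$, exchange the words used by the tokens $e_1$ of tori $i$ and $j$. Every document still has length $m$, and every word has frequency $\Delta$.

**Lemma 5** *Let $\Psi$ be within $1/n$ of optimal for this corpus, and let $y_i$ be the majority sign of $\Psi_w^+-\Psi_w^-$ over the words of torus $i$. Then $y$ is a minimum bisection of $H$.*

Lemmas 3 and 5 prove Theorem 1(b). Setting $\beta=1$ gives (a).

## 4. Sampling is easy below the threshold

Let $\lambda=(m-1)(\Delta-1)/(AB)$. We need two facts about $\mu$, the first of which holds for every $\lambda$.

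**Lemma 6** *The law $\mu$ can be sampled to within total variation distance $\epsilon$ in time $\mathrm{poly}(N,\log(1/\epsilon))$.*

**Lemma 7** *If $\lambda<1$, then $\mathbb E_\mu M^2\le\dfrac N{1-\lambda}\Big(1+\dfrac{m-1}A\Big)\Big(1+\dfrac{\Delta-1}B\Big)$.*

**Theorem 2** *If $\lambda<1$, approximate posterior sampling takes polynomial time.*

**Proof** Draw $z\sim\mu$ and accept with probability $g(M)/g_{\max}$, where $g_{\max}\le1$ is the largest value of $g$ over attainable $M$. This probability is an efficiently computable rational. By Lemma 2, an accepted $z$ follows the posterior. By Jensen's inequality, Lemma 7 and $N\le\Delta V$, each trial succeeds with probability at least
$$\exp(-C\,\mathbb E_\mu M^2/V)\ge c.$$
Thus Lemma 6 and $O(\log(2b))$ trials give $z$ to within total variation distance $1/(2b)$.

Given $z$, run Pólya urns with initial weights $(\beta+N_w^\pm)_w$ for $T$ draws each, and output the empirical frequencies. The draws are conditionally i.i.d. from vectors $\Psi^\pm$ with the required Dirichlet laws. The expected error is therefore at most $2/\sqrt T$, and $T=O(b^2)$ suffices. ■

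## 5. Sampling is hard above the threshold

Assume now that $\lambda>1$.

### 5.1. A gadget with two phases

Let $L$ be a multiple of $m\Delta$, let $t\le\sqrt L$ be a multiple of $\Delta$, and put $L'=L+t$. Take $L/m$ documents with $m$ slots each, $L'/\Delta$ words with $\Delta$ slots each, and $t$ labels. The gadget $G$ is a uniformly random bijection from the word slots to the document slots and labels. The $t$ labeled tokens, which belong to no document yet, are *terminals*.

Draw $z$ from $\mu_G\propto\prod_vf_v$. Let $\bar z$ be the mean of all $L'$ signs, and let $\tau$ list the terminal signs. We take $\mathrm{sign}(0)=+$.

**Lemma 8** *There are constants $x^*,u\in(0,1)$ such that, over the joint draw of $G$ and $z$, for all $x$ and $\tau_0$,*
$$\Pr(\bar z=x,\ \tau=\tau_0)\le CL\,e^{-cL(|x|-x^*)^2}\,\pi_{\mathrm{sign}(x)}(\tau_0).$$
*Here $\pi_\pm$ is the law of $t$ independent signs with mean $\pm u$.*

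### 5.2. The reduction

**Theorem 3** *If $\lambda>1$, there is no polynomial-time algorithm for approximate posterior sampling unless NP = RP.*

**Proof** Given $H$, set $q=\Delta n^8$, $t=nq$ and $L=m\Delta n^{22}$. Let $\ell$ be the least positive integer with $J:=A^{-\ell}B^{1-\ell}\le n^{-3}$.

Draw an independent gadget for each vertex. For each edge $ij$, join $q$ unused terminals of gadget $i$ to $q$ unused terminals of gadget $j$ by disjoint *chains*. A chain is a path through $\ell$ two-word documents and $\ell-1$ new words. Put each leftover terminal in a one-word document, for which $f_v=1$. The result is an $(m,\Delta)$-corpus with $V=\Theta(nL)$, and the chains contain at most $\sqrt L$ tokens in all.

A vertex of degree two has $f_v=1+z_ez_{e'}/(2\gamma_v+1)$. Averaging over the inner signs of a chain with end signs $\tau,\tau'$ therefore leaves the factor $1+J\tau\tau'$. Let $P_G$ draw each gadget's signs independently from its law $\mu_G$, and then draw the inner signs of each chain from their $\mu$-conditional law. The posterior of $z$ is proportional to $P_G(z)W(z)$, where
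$$W=g(M)\prod_{\text{chains}}(1+J\tau\tau')\le e^{qn^2}g(M).$$

Let $Y_i=\mathrm{sign}(\bar z_i)$ and $\pi_y=\bigotimes_i\pi_{y_i}$. Below, $\Pr$ and $\mathbb E$ refer to $P_G$ averaged over the gadgets. Lemma 8 gives
$$\Pr(Y=y,\ \tau=\tau_0)\le L^{3n}\pi_y(\tau_0),\qquad\Pr\big(\big||\bar z_i|-x^*\big|>\delta\big)\le L^3e^{-cL\delta^2}.\tag{4}$$
Put $\sigma(y)=\sum_{ij\in E(H)}y_iy_j=|E(H)|-2\,\mathrm{cut}(y)$. Let $y^*$ be a minimum bisection, $\sigma^*=\sigma(y^*)$, and $\omega=qJu^2=\Theta(n^5)$.

*The total weight.* Let $\mathcal A$ be the event that $|\bar z_i-y_i^*x^*|\le n/\sqrt L$ for all $i$. Each gadget's law is invariant under negation. So by (4) and Markov's inequality, $P_G(\mathcal A)\ge2^{-n-1}$ with probability $1-o(1)$ over the gadgets.

Let $\mathcal B$ be the event that $Y=y^*$ and $\sum_{\text{chains}}\tau\tau'<qu^2(\sigma^*-\frac12)$. Under $\pi_{y^*}$ this sum has at most $qn^2$ independent terms and mean $qu^2\sigma^*$. By Hoeffding's inequality and (4), $\Pr(\mathcal B)\le e^{-\Omega(n^6)}$. Hence $P_G(\mathcal B)\le2^{-n-2}$ with probability $1-o(1)$.

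On $\mathcal A$ we have $|M|=O(n^2\sqrt L)$, so $g(M)\ge e^{-O(n^3)}$. Using $\log(1+J\tau\tau')\ge J\tau\tau'-J^2$, we get $\log W\ge\omega(\sigma^*-\frac12)-O(n^4)$ on $\mathcal A\setminus\mathcal B$. Thus, with probability $1-o(1)$,
$$\sum_zP_G(z)W(z)\ge e^{\omega(\sigma^*-1)}\ge e^{-O(n^7)}.\tag{5}$$

*The unwanted outcomes.* We bound the contribution to $\mathbb EW$ of three events.

(i) Some $i$ has $\big||\bar z_i|-x^*\big|>x^*/(2n)$. By (4), this contributes $e^{-\Omega(n^{20})}$.

(ii) There is no such $i$, but $Y$ is unbalanced. Then $|M|\ge x^*L$, so $W\le e^{-\Omega(n^{21})}$.

(iii) $Y$ is balanced but not optimal, so $\sigma(Y)\le\sigma^*-2$. Under $\pi_y$, the product over chains has mean $\prod_{ij}(1+Ju^2y_iy_j)^q\le e^{\omega\sigma(y)}$. By (4), the contribution is at most $2^nL^{3n}e^{\omega(\sigma^*-2)}$.

Each contribution is $o(e^{\omega(\sigma^*-1)})$. By (5) and Markov's inequality, with probability $1-o(1)$ over the corpus and a posterior draw of $z$, none of the three events occurs. In that case $Y$ is a minimum bisection and $Y_i\bar z_i\ge x^*/2$ for all $i$.

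*Reading off the bisection.* Given $z$, the mass that $\Psi^+$ puts on the words of gadget $i$ is a beta variable with variance $O(1/V)$ and mean
$$\frac{L'\big(\beta/\Delta+(1+\bar z_i)/2\big)}{V\beta+(N+M)/2}.$$
By Chebyshev's inequality, with probability $1-o(1)$ every gadget with $Y_i=+$ outweighs every gadget with $Y_i=-$ by $\Omega(1/n)$.

Run the sampler with $b=n^2V$. Under an optimal coupling with an exact draw, the largest error in these masses has expectation at most $1/n^2$. So the $n/2$ heaviest gadgets form a minimum bisection with probability $1-o(1)$. The size of a bisection can be checked, so NP = RP. ■

## Appendix A. Proofs from Section 2

### A.1. Proof of Lemma 1

Tilt the law of $S$ by $(1+hS)^{k-1}$. Then $F$ is the mean of $S$, so $F<1$, and $F'=(k-1)\,\mathrm{Cov}\big(S,S/(1+hS)\big)>0$. Also $F(0)=0$.

Expand the numerator and denominator of $F$ and apply (1). This shows that $F(h)/h$ is the mean of $(k-1-j)/(2\gamma+1+j)$, where the even integer $j\in[0,k-1]$ has probability proportional to $\binom{k-1}ja_jh^j$. The limit at zero follows. The derivative of this mean in $\log h$ is the covariance of $j$ with a strictly decreasing function of $j$. It is negative if $k\ge3$ and zero if $k=2$. ■

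### A.2. Proof of Lemma 2

Conjugacy gives the law of $\Psi$ given $z$, and also
$$p(z\mid X)\propto\frac{\prod_v(\gamma_v)_{N_v^+}(\gamma_v)_{N_v^-}}{(V\beta)_{(N+M)/2}\,(V\beta)_{(N-M)/2}}.$$
The claimed form follows from the beta integral
$$f_v(z)=2^{\deg v}(\gamma_v)_{N_v^+}(\gamma_v)_{N_v^-}\big/(2\gamma_v)_{\deg v}.\tag{6}$$
By Taylor's theorem, $-\log g(M)=(M/2)^2(\log\Gamma)''(\xi)$ for some $\xi\in[V\beta,V(\beta+\Delta)]$. The bounds follow from $1/\xi\le(\log\Gamma)''(\xi)\le1/\xi+1/\xi^2$. ■

## Appendix B. Proofs from Section 3

### B.1. Proof of Lemma 3

By Lemma 1, $(\log Q_{\alpha,k})'(s)\le k(k-1)s/A$ for $s\ge0$. Hölder's inequality then gives
$$\log\mathbb E\prod_{i=1}^k(1+Ss_i)\le\frac1k\sum_i\log Q_{\alpha,k}(s_i)\le\frac{k-1}{2A}\sum_is_i^2.$$
So the last two terms of (2) total at most $\big(\frac{(m-1)\Delta}{2A}-(\beta-1)\big)\sum s_w^2\le0$. They vanish at $s=0$, and the stated $r$ maximizes the first term.

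For the second claim, each topic can be rounded to positive multiples of $1/T$ while keeping every entry at least $1-V/T$ times its original value (Tosh and Dasgupta, 2019, Lemma 9). This costs $O((N+V)V/T)$ in the objective, so a polynomial $T$ suffices.

Join two words if they share a document. If $m=1$ or $\Delta=1$, the components have at most $m$ words. Otherwise $m=\Delta=2$, and the components are paths and cycles. In either case a dynamic program can scan the words, remembering $O(1)$ rows of $\Psi$ and the two partial column sums. It has $T^{O(1)}$ states. ■

### B.2. Proof of Lemma 4

Let $\phi(s)=\frac1m\log Q_D(s)+\frac{\beta-1}\Delta\log(1-s^2)$, an even function. For $s>0$,
$$\frac{\phi'(s)}s=\frac{F_D(s)/s}{1+sF_D(s)}-\frac{2(\beta-1)}{\Delta(1-s^2)}.$$
By Lemma 1, this has negative derivative on $(0,1)$. Its limit at zero is $(m-1)/A-2(\beta-1)/\Delta>0$.

If $\beta>1$, it has a unique zero $s^*\in(0,1)$, with $\phi''(s^*)<0$, and we take $\nu=2$. If $\beta=1$, it is positive on $(0,1]$, and we take $s^*=1$ and $\nu=1$. In both cases $\phi(s^*)-\phi(s)\ge c\big||s|-s^*\big|^\nu$.

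By Hölder's inequality, the constant in $\mathcal E$ is $m\phi(s^*)$, and
$$\mathcal E(s)\ge\sum_i\big(\phi(s^*)-\phi(s_i)\big).$$
Equality in Hölder's inequality requires all $s_i$ to be equal, so $\mathcal E$ vanishes only at $\pm s^*\mathbf 1$. The display gives the lower bound near these two points, and compactness gives it elsewhere.

For the upper bound, $\mathcal E$ is smooth near its interior minima when $\beta>1$, and is Lipschitz when $\beta=1$. The last assertions hold because $S$ is symmetric and $|S|<1$ almost surely. ■

### B.3. Proof of Lemma 5

Here $V=mn^{27}$. Write $i(w)$ for the torus containing $w$. Call a document *good* if $\delta\le\eta$ on it. A good document has a sign, and good documents that share a word have the same sign. Every other document has energy at least $c$.

**The cost of a cut edge.** For an edge $ij$, let *ring $k$* consist of the cells of tori $i$ and $j$ at distance $k$ from $x_{ij}$. Rings $0,\dots,R$ form the *box* of $ij$. Boxes are disjoint, and documents in ring $k$ use only words in rings $k-1$, $k$ and $k+1$.

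Let $\kappa$ be the least total energy of the documents in the box when the words in rings $R$ and beyond are fixed to $s^*$ in torus $i$ and to $-s^*$ in torus $j$. This number is the same for every edge. Extending the fixed values to the whole box gives positive energy to only two documents, so $\kappa\le C$. The box is connected, so its documents cannot all be good, and $\kappa\ge c$.

**A good solution.** Take a minimum bisection $y^*$. Set $s_w=y^*_{i(w)}s^*$, except in the boxes of cut edges, where we use the minimizer defining $\kappa$ or its negative. The energy is $\kappa\,\mathrm{cut}^*$, and $\sum s_w=O(n^2R^2)$. Put
$$r_w=\frac{1-\zeta y^*_{i(w)}}V,\qquad\zeta=\frac{\sum s_w}{\sum y^*_{i(w)}s_w}=O(n^{-15}).$$
Then $\sum r_w=1$ and $\sum r_ws_w=0$, and the first sum in (3) is $O(V\zeta^2)=o(1)$. Hence the matrix in the lemma satisfies
$$\mathrm{Loss}(\Psi)\le\kappa\,\mathrm{cut}^*+o(1)=O(n^2).\tag{7}$$

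**Each torus has a sign.** From now on, $r$ and $s$ describe this matrix. Call a cell good if all of its documents are good, in which case they share a sign. By (7), only $O(n^2)$ cells are not good. Give those arbitrary signs.

Neighboring good cells agree, except across exchanged tokens. So in each torus, only $O(n^2)$ rows and columns contain a sign change. The remaining rows and columns intersect, and thus share a sign $y_i$. Call a cell of torus $i$ *exceptional* if it is not good or if its sign differs from $y_i$. Each torus has $O(n^4)$ exceptional cells. In particular, $y_i$ is the majority sign.

**The signs are balanced.** By (7) and Pinsker's inequality, $\sum|r_w-1/V|=O(n/\sqrt V)$. Since $\sum r_ws_w=0$, it follows that $\frac1V\sum s_w=o(1/n)$. On the other hand, Lemma 4 and Jensen's inequality give
$$\frac1V\sum_w|s_w-y_{i(w)}s^*|=O\big(n^5/V+(n^2/V)^{1/\nu}\big)=o(1/n).$$
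So the integer $\sum y_i$ is $o(1)$, and must be zero.

**The cut is minimum.** Fix an edge cut by $y$. Among $\Omega(R)$ disjoint pairs of rings $(k,k+1)$ with $2\le k<R$, only $O(n^4)$ contain an exceptional cell. One of the other pairs has energy $O(n^2/R)$.

Keep $s$ on the rings up to $k$, and reset it to $y_{i(w)}s^*$ beyond them. Documents in rings below $k$ keep their energy, and those of the box beyond ring $k+1$ now have energy zero. For documents in rings $k$ and $k+1$, the distance $\delta$ does not increase, so by Lemma 4 their energy grows by at most a constant factor.

The modified box has energy at least $\kappa$, so the original box had energy at least $\kappa-O(n^2/R)$. Summing over cut edges gives $\mathrm{Loss}(\Psi)\ge\kappa\,\mathrm{cut}(y)-O(1/n)$. Together with (7) and $\kappa\ge c$, this gives $\mathrm{cut}(y)=\mathrm{cut}^*$. ■

## Appendix C. Proofs from Section 4

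Let $E$ be the set of tokens. For $U\subset E$, put $\Pi_U=\prod_{vv'\in U}(1+S_vS_{v'})$. Averaging over the signs gives
$$Z:=2^{-N}\sum_z\prod_vf_v(z)=\mathbb E\,\Pi_E=\sum_{K\subset E}\prod_v\mathbb ES_v^{\deg_Kv}.\tag{8}$$
Likewise, for distinct tokens $e=dw$ and $e'=d'w'$,
$$Z\cdot\mathbb E_\mu z_ez_{e'}=\mathbb E\big[(S_d+S_w)(S_{d'}+S_{w'})\,\Pi_{E\setminus\{e,e'\}}\big].\tag{9}$$

### C.1. Proof of Lemma 6

We first sample $K$ in proportion to its term in (8), and then convert $K$ into $z$.

A nonnegative function $\chi$ on binary vectors, supported on vectors of even weight, is *windable* if it admits a decomposition
$$\chi(x)\chi(y)=\sum_{\mathcal M}D(x,y,\mathcal M),\qquad D\ge0.$$
Here $\mathcal M$ ranges over pairings of the coordinates where $x$ and $y$ differ, and $D$ must be unchanged when a pair of $\mathcal M$ is flipped in both $x$ and $y$.

**Theorem 4 (McQuillan (2013); see also the appendix of Huang et al. (2016))** *Place a windable function at each vertex of a graph with $N$ edges, and weight each binary labeling of the half-edges by the product of these functions. Let $Z_k$ be the total weight of labelings in which exactly $k$ edges have unequal halves. Consider the lazy Metropolis chain on labelings with $k\in\{0,2\}$ that flips two half-edges at a time. From a state of stationary probability $p_0$, it comes within $\epsilon$ of stationarity in $\mathrm{poly}(N,Z_2/Z_0,\log\frac1{p_0\epsilon})$ steps.*

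**The function $\chi(x)=a_{|x|}$ is windable.** If $x$ and $y$ differ in an odd number of places, then $\chi(x)\chi(y)=0$. So suppose they differ in $2r$ places and share $l$ ones. Define
$$P(\xi,\zeta)=\sum_i\binom{2r}ia_{l+i}\,a_{l+2r-i}\,\xi^i\zeta^{2r-i}.$$
It suffices to write
$$P=\sum_kc_k(2\xi\zeta)^k(\xi^2+\zeta^2)^{r-k},\qquad c_k\ge0.\tag{10}$$
Indeed, set $D=c_k/\big(\binom rk(2r-1)!!\big)$, where $k$ counts the pairs of $\mathcal M$ on which $x$ takes both values. This has the required invariance. The sum $\sum_{\mathcal M}D$ is symmetric in the $2r$ coordinates and has generating polynomial $P$, so it equals $\chi(x)\chi(y)$.

To prove (10), let $\iota=l\bmod2$, $k_0=(l+\iota)/2$ and $r'=r-\iota$. We may assume $r'\ge0$, since otherwise $P=0$. Only the terms $i=2j+\iota$ survive. From (1) and $(2j+\iota)!=4^jj!(\iota+\frac12)_j$, we find that $P$ is a positive multiple of $(\xi\zeta)^\iota\zeta^{2r'}R(\xi^2/\zeta^2)$, where
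$$R(x)=\sum_j\binom{r'}jt_j\,t_{r'-j}\,x^j,\qquad t_j=\frac{(k_0+\frac12)_j}{(\iota+\frac12)_j\,(k_0+\gamma+\frac12)_j}\propto\frac{\prod_{i=\iota}^{k_0-1}(j+i+\frac12)}{\Gamma(j+k_0+\gamma+\frac12)}.$$

By a theorem of Laguerre (see Craven and Csordas, 2004), multiplying the $j$th coefficient of a polynomial by $j+a$, or by $1/\Gamma(j+a)$, preserves real-rootedness when $a>0$. Apply the multipliers $t_j$ to $(1+x)^{r'}$, reverse the coefficients, and apply them again. This shows that $R$ is real-rooted.

The coefficients of $R$ are positive and palindromic. So $R$ is a positive multiple of a product of factors $x+1$ and
$$(x+a)(x+1/a)=(x+1)^2+(a+1/a-2)x,\qquad a>0.$$
Substituting $x=\xi^2/\zeta^2$ gives (10).

**Sampling $K$.** In Theorem 4 we have $Z_0=Z$. The labelings that are inconsistent exactly at $e$ and $e'$ have total weight (9), so $Z_2\le N^2Z_0$. The all-zero labeling has stationary probability at least $4^{-N}$. We run the chain from it, and repeat until the outcome is a consistent labeling.

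**From $K$ to $z$.** Let $\mathrm{CRP}_v$ be the following law on partitions of the tokens at $v$. Token $i+1$ starts a new block with probability $2\gamma_v/(2\gamma_v+i)$, and otherwise joins the block of a uniformly chosen earlier token.

Giving the blocks independent uniform signs produces the Pólya urn law $2^{-\deg v}f_v$. Consider the expected product of $j$ specified signs. It equals $\mathbb ES_v^j$, and it also equals the probability that every block contains an even number of those $j$ tokens.

Given $K$, draw each partition $\mathcal P_v$ from $\mathrm{CRP}_v$, conditioned on every block meeting $K$ evenly. Degrees are bounded, so this can be done by enumeration. Form the graph whose vertices are the blocks and whose edges are the tokens. Give each of its components an independent uniform sign, and let $z$ be the resulting signs of the tokens.

The pair $(K,\mathcal P)$ has law proportional to $\prod_v\mathrm{CRP}_v(\mathcal P_v)$, restricted to $K$ that are even subgraphs of the block graph. If that graph has $k$ components, it has $2^{N-\sum|\mathcal P_v|+k}$ even subgraphs, and each compatible $z$ is chosen with probability $2^{-k}$. Hence
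$$\Pr(\mathcal P,z)\propto\prod_v\mathrm{CRP}_v(\mathcal P_v)\,2^{-|\mathcal P_v|}\,\mathbf 1[z\text{ is constant on each block of }\mathcal P_v].$$
Summing over $\mathcal P$ shows that $z\sim\mu$. ■

### C.2. Proof of Lemma 7

Let $\rho_v=1/(2\gamma_v+1)$. By (1), $\mathbb E[S_vP]\le\rho_v\,\mathbb E[\partial P/\partial S_v]$ for every polynomial $P$ in the $S$ variables with nonnegative coefficients. Also, $\mathbb E\,\Pi_U\le Z$. Therefore
$$\mathbb E[S_vS_{v'}\Pi_U]\le\rho_v\Big(\mathbf 1[v=v']\,Z+\sum_{e=vv''\in U}\mathbb E[S_{v''}S_{v'}\Pi_{U\setminus e}]\Big).$$
Iterate this in (9). It follows that $\mathbb E_\mu z_ez_{e'}$ is at most the total weight of walks that begin with $e$, end with $e'$ and repeat no token, where each passage through a vertex $v$ has weight $\rho_v$.

Now sum over $e'$. A passage through a document contributes at most $x=(m-1)/A$ in total, and a passage through a word at most $y=(\Delta-1)/B$. These alternate, and $xy=\lambda$. Counting both directions along $e$, and the term $e'=e$,
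$$\sum_{e'}\mathbb E_\mu z_ez_{e'}\le1+\frac{x+\lambda}{1-\lambda}+\frac{y+\lambda}{1-\lambda}=\frac{(1+x)(1+y)}{1-\lambda}.$$
Summing over $e$ finishes the proof. ■

## Appendix D. Proofs from Section 5

We prove Lemma 8. Give $z$ the weight $2^{-L'}\prod_vf_v(z)$, and let $Z_G$ be the total weight. We bound the expected weight of each pair $(\bar z,\tau)$ from above, and then bound $Z_G$ from below for every $G$.

### D.1. The exponent

Let $\Lambda_h(x)=\frac{1+x}2\log(1+h)+\frac{1-x}2\log(1-h)$. Define
$$I_D(x)=\sup_{|h|<1}\Big[\Lambda_h(x)-\frac1m\log Q_D(h)\Big].$$
Define $I_W$ in the same way from $\frac1\Delta\log Q_W$, and put $\Phi(x)=\Lambda_x(x)-I_D(x)-I_W(x)$.

Substituting $h=\tanh\theta$ shows that $I_D$ is the Cramér rate function, per token, of the mean sign in independent documents. It is even, convex and continuous on $[-1,1]$. For $|x|<1$, the maximizer $h_D(x)$ is a smooth function with positive derivative, determined by
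$$\operatorname{artanh}x=T_D(h):=\operatorname{artanh}h+\operatorname{artanh}F_D(h).$$
Moreover $I_D'=\operatorname{artanh}h_D$. The same statements hold for $W$.

Writing $h=h_D(x)$, we obtain
$$\Phi'(x)=\operatorname{artanh}F_D(h)-\operatorname{artanh}h_W(x)$$
and
$$T_W(F_D(h))-T_W(h_W(x))=\operatorname{artanh}F_W(F_D(h))-\operatorname{artanh}h.$$
Since $T_W'>0$, it follows that $\Phi'(x)$ is a positive smooth multiple of $F_W(F_D(h))-h$.

As $\lambda>1$, both $m$ and $\Delta$ are at least 2 and one of them is at least 3. By Lemma 1, $F_W(F_D(h))/h$ has negative derivative on $(0,1)$, starts at $\lambda$, and ends below 1. It therefore crosses 1 at a single point $u$. Put $u'=F_D(u)$, so that $u=F_W(u')$, and let $x^*=(u+u')/(1+uu')$.

Then $h_D(x^*)=u$ and $h_W(x^*)=u'$. The only maximizers of $\Phi$ are $\pm x^*$, and $\Phi''(x^*)<0$. Hence
$$\Phi(x)\le\Phi^*-c(|x|-x^*)^2,\qquad\Phi^*=\frac{\log Q_D(u)}m+\frac{\log Q_W(u')}\Delta-\log(1+uu').\tag{11}$$
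The value of $\Phi^*$ comes from the identity $1\pm x^*=(1\pm u)(1\pm u')/(1+uu')$. Define
$$\log Z^*=L'\Phi^*-\frac tm\log Q_D(u)=\frac Lm\log Q_D(u)+\frac{L'}\Delta\log Q_W(u')-L'\log(1+uu').$$

### D.2. The expected weight

By symmetry, we may take $x\ge0$. Let $y$ be the mean of $\tau_0$, so that the nonterminal signs have mean $\tilde x=(L'x-ty)/L$. The weight of $z$ is $2^L$ times the product of the probability laws $2^{-\deg v}f_v$.

Assign signs to the word slots and to the document slots separately, according to these laws. By Chernoff's bound, their means equal $x$ and $\tilde x$ with probability at most $e^{-L'I_W(x)-LI_D(\tilde x)}$. The random bijection then respects all signs, including $\tau_0$, with probability
$$\binom{L'}{L'(1+x)/2}^{-1}\le(L'+1)\,2^{-L'}e^{L'\Lambda_x(x)}.$$
So the expected weight of $\{\bar z=x,\tau=\tau_0\}$ is at most
$$(L'+1)\,2^{-t}\exp\big(L'\Phi(x)+L'I_D(x)-LI_D(\tilde x)\big).$$

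We claim that
$$L'I_D(x)-LI_D(\tilde x)\le t\Big[\Lambda_u(y)-\frac1m\log Q_D(u)\Big]+Ct|x-x^*|.$$
For $x$ in a fixed neighborhood of $x^*$, bound $I_D(\tilde x)$ from below using $h=h_D(x)$. Since $\Lambda_h$ is affine, the left side is at most $t[\Lambda_h(y)-\frac1m\log Q_D(h)]$, and $|h-u|\le C|x-x^*|$. For other $x$, convexity bounds the left side by $tI_D(y)=O(t)$, and we enlarge $C$.

Now $2^{-t}e^{t\Lambda_u(y)}=\pi_+(\tau_0)$. Since $t^2\le L$, the term $Ct|x-x^*|$ is absorbed, up to a constant, by half of the quadratic term from (11). The expected weight is therefore at most
$$CL\,Z^*e^{-cL(x-x^*)^2}\pi_+(\tau_0).$$
To finish the proof, it remains to show that $Z_G\ge Z^*$ for every $G$.

### D.3. The total weight

Average out the terminals, which simply deletes them. By (6), $\log f_v$ is a convex function of $N_v^+$, so $f_v$ is log-supermodular.

**Theorem 5 (Ruozzi (2012), Corollary 4.2)** *For a product of log-supermodular factors on binary variables, the partition function is at least its Bethe approximation at any fixed point of belief propagation.*

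In our setting, each token $e=vv'$ carries messages $h_{v\to e},h_{v'\to e}\in(-1,1)$. Belief propagation replaces $h_{v\to e}$ with
$$\widehat h_{v\to e}=\frac{\mathbb E\big[S_v\prod(1+S_vh_{v''\to e'})\big]}{\mathbb E\prod(1+S_vh_{v''\to e'})},$$
where the products run over the other tokens $e'=vv''$ at $v$. At a fixed point, the logarithm of the Bethe approximation is
$$\mathcal F(h)=\sum_v\log\mathbb E\prod_{e=vv'}(1+S_vh_{v'\to e})-\sum_{e=vv'}\log(1+h_{v\to e}h_{v'\to e}).$$
The map $h\mapsto\widehat h$ fixes zero. It is monotone, because each partial derivative is a covariance of two increasing functions of $S_v$.

Start with all messages from words equal to $u$, and all messages from documents equal to $u'$. Then $\widehat h\le h$, since a deleted terminal acts as an incoming message $0\le u'$. Update the messages one at a time in cyclic order. By monotonicity, the inequalities $0\le\widehat h\le h$ persist, so the messages decrease to a fixed point.

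As a function of the single message $h_{v\to e}$, where $e=vv'$,
$$\mathcal F=\text{const}+\log\frac{1+h_{v\to e}\,\widehat h_{v'\to e}}{1+h_{v\to e}\,h_{v'\to e}}.$$
This is nonincreasing, because $\widehat h_{v'\to e}\le h_{v'\to e}$. So no update decreases $\mathcal F$, and by Theorem 5, $\log Z_G$ is at least the starting value of $\mathcal F$.

At the start, each document contributes $\log Q_D(u)$, and each of the $L$ remaining tokens contributes $-\log(1+uu')$. A word with $j$ terminals contributes $\log Q_{\beta,\Delta-j}(u')$. The sequence $k\mapsto Q_{\beta,k}(u')$ is log-convex, and
$$Q_{\beta,\Delta}(u')/Q_{\beta,\Delta-1}(u')=1+u'F_W(u')=1+uu'.$$
So that word contributes at least $\log Q_W(u')-j\log(1+uu')$. There are $t$ terminals in all, and summing the contributions gives $\log Z_G\ge\log Z^*$. ■
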